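# A Blind Zone of the Maximum Likelihood Estimator at the Boundary of the Semi-Supervised Admixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Admixture Model, the ancestry of an individual is a vector of contributions from $K$ populations. The allele frequencies of these populations are usually estimated together with the ancestry, using reference panels of $n$ allele copies each.

We study this maximum likelihood estimator (MLE) for individuals with little or no admixture. For every sufficiently large fixed $n$, the MLE has a *blind zone*: as the number $M$ of markers grows, it declares all individuals in a neighbourhood of a vertex of the simplex to be exactly unadmixed. We determine this neighbourhood under an identifiability condition alone. If rare alleles are abundant, it is asymptotically an explicit polytope of width $1/n$. We also find a necessary and sufficient condition under which the boundary limit of Heinzel (2025) remains valid for estimated frequencies with finite Fisher information. For power-law spectra with infinite information, we find a phase transition in $M$ and $n$.

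## 1 Introduction

Whether a person descends from one population or carries a small contribution from another is a routine question in forensic and population genetics. It is often answered with the Admixture Model (Alexander et al., 2009), where "no admixture" is a vertex of the simplex of ancestries.

Heinzel (2025) proves two central limit theorems (CLTs) for the MLE in this model. The first concerns a semi-supervised setting with interior parameters and finitely many markers of unknown frequency. The second concerns the boundary, and assumes known frequencies and success probabilities that stay away from 0 and 1. For $K=2$, it gives an unadmixed individual the probability $1/2$ of being estimated as unadmixed. This boundary result is then applied to output with estimated frequencies. We therefore ask: *what does the MLE do near a vertex if the frequencies of all markers are estimated along with the ancestry, from reference individuals of known origin?*

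This estimator is the supervised mode of ADMIXTURE, whose bias Alexander and Lange (2011) examined by simulation. A similar joint likelihood is used in fisheries (Smouse et al., 1990). Each marker brings new parameters, so this is a problem of the type of Neyman and Scott (1948).

Several results are close to our question. Pfaffelhuber and Rohde (2022) quantify the effect of finite panels on the plug-in estimator, for fixed $M$ and an interior estimate. Cui and Xu (2025) treat joint MLEs in factor models with two growing dimensions, under regularity conditions that do not cover the boundary. Dette et al. (2026) test for single-population ancestry with given frequencies. Battey et al. (2024) consider a mixture of two known distributions whose density ratio is attracted to a stable law of index $\alpha$, and show that the MLE is on the boundary with limiting probability $1/\alpha$. To our knowledge, the boundary behaviour with estimated frequencies has not been determined.

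We show that the MLE is attracted to the vertex. An allele that the individual inherited from a second population can be explained instead as a rare allele of its main population. Below a threshold this explanation has the higher likelihood, however many markers are typed.

The proof combines two ingredients. The expected slope of the profile likelihood at the vertex is a missing mass in the sense of Good (1953). A global quadratic upper bound then shows that this slope decides the position of the MLE, although the profile likelihood need not be concave. The bound starts from Lagrange multipliers, which Barlow and Beeston (1993) use to compute a related profile likelihood.

Section 2 defines the model and Section 3 states the results. In Section 4 we evaluate them for three allele frequency spectra. The proofs follow in Section 5.

## 2 Admixture Model

We label the populations $0,1,\dots,d$ with $d=K-1\ge1$. We write $\mathbb S^K$ for the simplex of ancestries and $e_0,\dots,e_d$ for its vertices. Markers are bi-allelic.

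**Definition 2.1 (Admixture Model with reference panels).** Let $n\ge2$ and $q^0\in\mathbb S^K$. Let $p^0_{k,j,m}$ be the frequency of allele $j\in\{1,2\}$ at marker $m$ in population $k$. The arrays $p^0_{\cdot,\cdot,m}$, $m=1,2,\dots$, are i.i.d. Given them, we observe the independent counts
$$N_{k,\cdot,m}\sim\mathrm{Multi}(n,p^0_{k,\cdot,m}),\qquad X_{\cdot,m}\sim\mathrm{Multi}\big(2,\langle q^0,p^0_{\cdot,j,m}\rangle_{j=1,2}\big)$$
for $k=0,\dots,d$ and $m=1,\dots,M$. With $0\log0=0$, the log-likelihood is, up to a constant,
$$\ell(q,p)=\sum_{m=1}^M\sum_{j=1}^2\Big(X_{j,m}\log\langle q,p_{\cdot,j,m}\rangle+\sum_{k=0}^dN_{k,j,m}\log p_{k,j,m}\Big).$$
The MLE $(\hat Q,\hat P)$ is any measurable global maximizer over all ancestries and all allele frequencies.

In the terms of Heinzel (2025), there is $N_C=1$ individual of unknown ancestry and there are $M_C=M$ markers of unknown frequency. The individuals of known ancestry are unadmixed.

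**Notation 2.2.** The *spectrum* is the measure $\nu=\sum_{j=1}^2\mathbb P(p^0_{\cdot,j,1}\in\cdot\,)$ on $[0,1]^K$. We denote its points by $p=(p_0,u)$ with $u=(p_1,\dots,p_d)$. Its mass is 2, and $\int p_k\,d\nu=1$ for all $k$. For $k,l\ge1$, let
$$A_k(i)=\int p_k(1-p_0)^i\,d\nu,\qquad B_{kl}(i)=\int p_kp_l(1-p_0)^i\,d\nu .$$
Thus $A_k(i)$ is the probability that an allele drawn from population $k$ is missing from $i$ draws from population 0. Its limit $A_k(\infty)=\int p_k1_{\{p_0=0\}}\,d\nu$ is the mass of the alleles that are absent from population 0. With $c=\langle q,p\rangle$, we set
$$D_k(q)=\frac2{n+1}\sum_{i=0}^n\int p_k(1-p_0)^i\,c\,\big(n+2-(i+1)c\big)\,d\nu-2. \tag{1}$$

The quadratic polynomial $D_k$ is the expected score per marker at $e_0$, in the direction of $e_k$, when the true ancestry is $q$ (Lemma 5.1).

## 3 Main Results

The following assumption is in force throughout. It says that population 0 is not a mixture of the others, without which $e_0$ is not identifiable.

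**Assumption 3.1.** For every $q\in\mathbb S^K\setminus\{e_0\}$, we have $\nu(\langle q,p\rangle\ne p_0)>0$.

We begin with fixed panels and many markers.

**Theorem 1 (Blind zone).**

(a) *For all $n$ and $k\ge1$, we have $D_k(e_0)=-2A_k(n+2)<0$.*

(b) *If $D_k(q^0)>0$ for some $k$, then almost surely $\hat Q\neq e_0$ for all large $M$.*

(c) *For every $\gamma>0$ there is $n_0=n_0(\nu,\gamma)$ with the following property. If $n\ge n_0$ and*
$$D_k(q^0)<-\gamma A_k(\infty)\qquad\text{for all }k\ge1, \tag{2}$$
*then almost surely $\hat Q=e_0$ for all large $M$.*

By (a), condition (2) with $\gamma\le1$ describes a neighbourhood of $e_0$. If all $A_k(\infty)$ vanish, the threshold is exact at every panel size $n\geq n_0$: the sign of $\max_kD_k(q^0)$ decides whether admixture is detected.

The next theorem gives the size of the blind zone when rare alleles are abundant.

**Theorem 2 (Size of the blind zone).** *Suppose that each $A_k$ is regularly varying with index $-a$, where $0\le a<1$, and that $B_{kl}(n)/A_k(n)\to b_{kl}$. Fix $\vartheta\in[0,\infty)^d$ and let $q^0_k=\vartheta_k/n$ for $k\ge1$. If*
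$$\max_k\sum_lb_{kl}\vartheta_l<1-a,$$
*then for every large $n$, almost surely $\hat Q=e_0$ for all large $M$. If the maximum exceeds $1-a$, then for every large $n$, almost surely $\hat Q\ne e_0$ for all large $M$.*

Here $b_{kl}$ is the limiting mean frequency in population $l$ of an allele that is drawn from population $k$ and is missing from panel 0.

**Remark 3.2.** The blind zone is a property of the joint MLE, and the data do determine $q^0$. Suppose that $H=(\int p_kp_l\,d\nu)_{k,l=0}^d$ is invertible. At each marker, the sums over $j$ of
$$\frac{N_{k,j}N_{l,j}}{n^2}\ \ (k\neq l),\qquad \frac{N_{k,j}(N_{k,j}-1)}{n(n-1)},\qquad \frac{N_{k,j}X_j}{2n}$$
are unbiased for $H_{kl}$, $H_{kk}$ and $(Hq^0)_k$. Hence $q^0$ can be estimated consistently for fixed $n$, as with $f$-statistics (Patterson et al., 2012).

The plug-in estimator, which freezes the panel frequencies (cf. Shringarpure et al., 2016), errs in the opposite direction. Let $q^0=e_0$ and $\int p_0(1-p_0)^np_k\,d\nu>0$ for some $k\geq1$. Eventually the individual carries an allele that is missing from panel 0 but present in panel $k$. From then on, the plug-in likelihood of $e_0$ is zero.

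We now take an unadmixed individual and let $M$ and $n$ grow together. The Fisher information for known frequencies is
$$\bar\Gamma=2\int\frac{(u-p_0\mathbf 1)(u-p_0\mathbf 1)^\top}{p_0}\,d\nu,$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. Inequalities between vectors are coordinatewise.

**Theorem 3 (Boundary limit for finite information).** *Let $q^0=e_0$, let $\bar\Gamma$ be finite and positive definite, and let $Z\sim\mathcal N(0,\bar\Gamma)$. Suppose that $M,n\to\infty$ and $\sqrt M A_k(n+2)\to\beta_k\in[0,\infty]$ for all $k\ge 1$. Then*
$$\mathbb P(\hat Q=e_0)\to\mathbb P(Z\le2\beta).$$
*If all $\beta_k$ are finite, then*
$$\sqrt M(\hat Q_1,\dots,\hat Q_d)\Rightarrow\operatorname*{argmax}_{\lambda\ge0}\Big\{\langle\lambda,Z-2\beta\rangle-\tfrac12\lambda^\top\bar\Gamma\lambda\Big\}.$$
*The case $\beta=0$ is the limit in Theorem 3 of Heinzel (2025). That limit holds if and only if $\sqrt M A_k(n+2)\to0$ for every $k$.*

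If $p_0\ge\epsilon$ holds $\nu$-a.e., then $A_k(n+2)\le(1-\epsilon)^{n+2}$. At a vertex, the boundary CLT therefore tolerates a number of markers that is exponential in the panel size.

For infinite information, we need to know the spectrum near $p_0=0$.

**Assumption 3.3.** There are $a\in(0,1)$ and $x_0>0$ such that $\nu(dp_0,du)=p_0^{a-1}dp_0\,\sigma_{p_0}(du)$ on $\{p_0\le x_0\}$. As $x\downarrow0$, the measures $\sigma_x$ converge weakly to a finite measure $\sigma$ with $\int u_k\,d\sigma>0$ for all $k$.

Let $\psi(y)=e^{\mathrm iy}-1-\mathrm iy$. We define infinitely divisible vectors $Y_0$ and $Y_\tau$, $0<\tau<\infty$, by
$$\log\mathbb Ee^{\mathrm i\langle v,Y_0\rangle}=2\int\!\!\int_0^\infty\psi\Big(\frac{\langle v,u\rangle}x\Big)x^a\,dx\,\sigma(du),$$
$$\log\mathbb Ee^{\mathrm i\langle v,Y_\tau\rangle}=2\tau\int\Big[\sum_{l\ge0}\frac{\Gamma(l+1+a)}{l!}\,\psi\Big(\frac{\langle v,u\rangle}{l+1}\Big)-\mathrm i\,\Gamma(a)\langle v,u\rangle\Big]\sigma(du).$$

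**Theorem 4 (Phase transition for infinite information).** *Let $q^0=e_0$ and let Assumption 3.3 hold. Suppose that $M,n\to\infty$ with $M/n^{1+a}\to\tau\in[0,\infty]$. Then*
$$\mathbb P(\hat Q=e_0)\to\begin{cases}\mathbb P(Y_\tau\le0),&\tau<\infty,\\ 1,&\tau=\infty.\end{cases}$$
*For $K=2$ and $\tau=0$, the limit is $1/(1+a)$.*

The value $1/(1+a)$ is the one that Battey et al. (2024) obtain for two known components. Theorem 4 shows that it persists for estimated frequencies as long as $M=o(n^{1+a})$.

## 4 Application to Allele Frequency Spectra

**Fixed differences.** Let $K=2$, and let the two populations be fixed for different alleles at every marker. Then $A_1=B_{11}=1$, and
$$D_1(q)=(n+2)(1-q_0^2)-2.$$
Even with these perfectly informative markers, admixture below about $1/n$ is estimated as zero. The MLE assigns a frequency of about $1/n$ in population 0 to each foreign allele that the individual carries.

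**Mutation–drift equilibrium.** Let the frequencies be independent across populations and $\mathrm{Beta}(a,a)$ distributed (Wright, 1931). Then
$$A_k(n)\sim\frac{\Gamma(2a)}{\Gamma(a)}n^{-a},\qquad b_{kk}=\frac{a+1}{2a+1},\qquad b_{kl}=\frac12\quad(k\neq l).$$
For $K=2$ and $a<1$, the blind zone is asymptotically
$$q^0_1<\frac{(1-a)(2a+1)}{(1+a)\,n}.$$
The information is finite exactly when $a>1$. For $K=2$, Theorems 3 and 4 give the following limits for an unadmixed individual.

| Spectrum | Number of markers | Limit of $\mathbb P(\hat Q=e_0)$ |
|---|---|---|
| $a>1$ | $M\ll n^{2a}$ | $1/2$ |
| $a>1$ | $M\gg n^{2a}$ | $1$ |
| $a<1$ | $M\ll n^{1+a}$ | $1/(1+a)$ |
| $a<1$ | $M\gg n^{1+a}$ | $1$ |

**The $F$-model** (Balding and Nichols, 1995; Falush et al., 2003). Given an ancestral frequency $\omega\in(0,1)$, let the $p_k$ be independent and $\mathrm{Beta}(\phi_k\omega,\phi_k(1-\omega))$ distributed, where $\phi_k=(1-F_k)/F_k$. Let $\mu$ be the sum of the laws of $\omega$ and $1-\omega$, and suppose that 0 lies in its support. Then
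$$A_k(n)=\int\omega\,w_n(\omega)\,d\mu,\qquad w_n(\omega)=\prod_{i=0}^{n-1}\Big(1-\frac{\phi_0\omega}{\phi_0+i}\Big).$$
The function $w_n$ is decreasing, and $w_n(\omega')/w_n(\omega)\to0$ for $\omega<\omega'$. Hence the probability measures $\mu_n\propto\omega\,w_n\,\mu$ converge to the point mass at 0. Since
$$\frac{A_k(n+1)}{A_k(n)}=1-\frac{\phi_0\int\omega\,d\mu_n}{\phi_0+n}=1-o(1/n),$$
the function $A_k$ is slowly varying. Moreover,
$$\frac{B_{kl}(n)}{A_k(n)}=\int\big(\omega+F_k(1-\omega)1_{\{k=l\}}\big)\,d\mu_n\to F_k1_{\{k=l\}}.$$
By Theorem 2, the blind zone is asymptotically the box
$$q^0_k<\frac1{nF_k},\qquad k=1,\dots,d.$$
This convergence can be logarithmically slow, so for a given panel size one should evaluate (1).

## 5 Proofs of the Main Results

We first compute the score at the vertex and then bound the profile likelihood from above. All four theorems follow from these two steps.

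### 5.1 The Score at the Vertex

For $q=e_0$, the likelihood is maximized by
$$\pi_{j,m}=\frac{N_{0,j,m}+X_{j,m}}{n+2}\ \text{ in population }0,\qquad \hat p_{k,j,m}=\frac{N_{k,j,m}}n\ \text{ in population }k\ge1.$$
Put $r_{k,j,m}=\hat p_{k,j,m}/\pi_{j,m}$ if $X_{j,m}>0$, and $r_{k,j,m}=0$ otherwise. For a single pair $(j,m)$ we drop these two indices and write $N=N_{0,j,m}$. A sum without indices runs over all pairs. For $q\in\mathbb S^K$, let
$$h=(q_1,\dots,q_d),\qquad\theta=1-q_0,\qquad\rho=\langle h,r\rangle,\qquad s=\rho-\theta.$$
The profile log-likelihood ratio and the score are
$$\Delta(q)=\max_p\ell(q,p)-\max_p\ell(e_0,p),\qquad S_k=\sum X(r_k-1).$$
Keeping the frequencies at $(\pi,\hat p)$ gives
$$\Delta(q)\ge\sum X\log(1+s). \tag{3}$$
Taking $q$ close to $e_0$ on the edge towards $e_k$, we obtain
$$S_k>0\quad\Longrightarrow\quad\hat Q\ne e_0. \tag{4}$$

For $N\sim\mathrm{Bin}(n,p_0)$ and $i\ge1$, we will use
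$$\mathbb E(N+1)^{-i}\le i!\;\mathbb E\frac1{(N+1)\cdots(N+i)}\le\frac{i!}{((n+1)p_0)^i}. \tag{5}$$

**Lemma 5.1.** *We have $\mathbb ES_k=MD_k(q^0)$, and Theorem 1(a) holds.*

*Proof.* Condition on the true frequency vector $p$ of an allele and put $c=\langle q^0,p\rangle$. Then $\hat p_k$ has mean $p_k$ and is independent of $(N,X)$. With the convention $X/\pi=0$ for $X=0$,
$$\mathbb E(X/\pi\mid p)=(n+2)\,\mathbb E\Big(\frac{2c(1-c)}{N+1}+\frac{2c^2}{N+2}\Big)=2(cf_1-c^2f_2),$$
where
$$f_1=\mathbb E\frac{n+2}{N+1}=\frac{n+2}{n+1}\sum_{i=0}^n(1-p_0)^i,$$
$$f_2=\mathbb E\frac{n+2}{(N+1)(N+2)}=\frac1{n+1}\sum_{i=0}^n(i+1)(1-p_0)^i.$$
We multiply by $p_k$, integrate, and use $X_{1,m}+X_{2,m}=2$. This gives (1).

If $q^0=e_0$, the two allele copies of the individual are exchangeable with the $n$ copies in panel 0. Hence $\mathbb E(X\mid N+X,p)=2\pi$, and
$$\mathbb E(X/\pi\mid p)=2\,\mathbb P(N+X>0\mid p)=2-2(1-p_0)^{n+2}.$$
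Thus $D_k(e_0)=-2A_k(n+2)$. If $A_k(n+2)$ were zero, then $p_0=1$ wherever $p_k>0$. This would give $p_k\le p_0$, and so $p_k=p_0$ a.e., contrary to Assumption 3.1. ∎

### 5.2 An Upper Bound for the Profile Likelihood

**Lemma 5.2.** *Fix $q$. For each pair with $X>0$, choose $\xi<1$ and put*
$$y=1-q_0(1-\xi),\qquad z_k=\frac{q_k(1-\xi)X}{n\pi}\quad(k\ge1).$$
*Suppose that all $z_k<1$, that $N+yX>0$ if $N>0$, and that $y\ge0$ if $N=0$. Then $\Delta(q)\le\sum_{X>0}R$, where*
$$R=-X\log(1-\xi)-N\log\Big(1+\frac{yX}N\Big)-\sum_{k\ge1}N_k\log(1-z_k).$$
*The middle term is read as 0 for $N=0$.*

*Proof.* The frequencies of the two alleles sum to one. Hence $\ell(q,p)-\max\ell(e_0,\cdot)$ is the sum over all pairs of
$$X\log\frac{\langle q,p\rangle}\pi+\Big[N\log\frac{p_0}\pi+N+X-(n+2)p_0\Big]+\sum_{k\ge1}\Big[N_k\log\frac{p_k}{\hat p_k}+N_k-np_k\Big].$$
For $X=0$, every bracket is at most zero. For $X>0$, we insert the tangent bound
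$$\log\frac{\langle q,p\rangle}\pi\le(1-\xi)\frac{\langle q,p\rangle}\pi-1-\log(1-\xi).$$
With $t=p_0/\pi$, the contribution of the pair is then at most
$$-X\log(1-\xi)+\big[N\log t+N-(N+yX)t\big]+\sum_{k\ge1}\Big[N_k\log\frac{p_k}{\hat p_k}+N_k-n(1-z_k)p_k\Big].$$
Maximizing each bracket over $t\ge0$ or $p_k\ge0$ gives $R$. ∎

For $\epsilon\in(0,1)$, let $I=1_{\{\pi\ge\epsilon\}}$ and
$$G_\epsilon=\sum XI\,(r-\mathbf1)(r-\mathbf1)^\top,\qquad U=\sum\frac X{N+1},\qquad V_k=\sum\frac{Xr_k}{N+1}.$$
The next bound is deterministic, and its linear term is exactly the score.

**Lemma 5.3.** *Let $\epsilon\in(0,1)$, $\delta\in(0,1/9]$, $\eta\in(0,1]$ and $n\ge(1+1/\delta)/\epsilon$. For all $q$ with $\eta\theta\le\epsilon/2$,*
$$\Delta(q)\le\langle h,S\rangle-g\,h^\top G_\epsilon h+C_0\theta^2U+7\sum_{k\ge1}q_k\min\{\theta V_k,\ \delta(S_k+2M)\}, \tag{6}$$
*where $g=\eta-\eta^2(\frac12+\frac{\eta\theta}\epsilon)$ and $C_0=\max\{3/\delta^2,16/\epsilon^2\}$. In particular, for $\eta=\epsilon/2$ the bound holds on all of $\mathbb S^K$, with $g\ge\epsilon/4$.*

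*Proof.* We have $\sum Xs=\langle h,S\rangle$ and $\sum Xr_k=S_k+2M$. It therefore suffices to find, for each pair with $X\in\{1,2\}$, an admissible $\xi$ with
$$\frac RX\le s-gIs^2+\frac{C_0\theta^2}{N+1}+7\rho\min\Big\{\delta,\frac\theta{N+1}\Big\}. \tag{7}$$
The condition on $n$ gives $n\ge10$, and it shows that $I=1$ implies $N+1\ge1/\delta\geq 9$. We will also use
$$\frac X{n\pi}\le\frac3{N+2},\qquad\sum_{k\ge1}N_kz_k=(1-\xi)X\rho .$$

*Case 1: $\theta>\delta(N+1)$.* Then $I=0$. Choose $\xi=3/4$, so that $y>0$ and $z_k\le1/2$. Since $-\log(1-z_k)\le2z_k$,
$$\frac RX\le\log4+\frac\rho2\le s+3\le s+\frac{3\theta^2}{\delta^2(N+1)}.$$

*Case 2: $\theta\le\delta(N+1)$ and $N\ge1$.* Choose $\xi=\eta Is$. On $\{I=1\}$ we have $|s|\le\theta/\epsilon$, so $|\xi|\le\eta\theta/\epsilon\le1/2$. Hence
$$z_k\le\frac{9\theta}{2(N+1)}\le\frac12,\qquad |y|=|\theta+q_0\xi|\le\frac{2\theta}\epsilon.$$
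Also $yX/N\ge-1/8$, because $y\ge0$ if $I=0$, while $y\ge-1/2$ and $N\ge8$ if $I=1$. We apply $-\log(1+w)\le-w+w^2$, valid for $w\ge-1/2$, to the last two terms of $R$. This gives
$$\frac RX\le-\log(1-\xi)-y+(1-\xi)\rho+\frac{16\theta^2}{\epsilon^2(N+1)}+\frac{7\rho\theta}{N+1}.$$
Now $-y+(1-\xi)\rho=s-\xi-\xi s$ and $-\log(1-\xi)-\xi\le\xi^2/2+|\xi|^3$. So the first three terms add up to at most $s-gIs^2$.

*Case 3: $\theta\le\delta$ and $N=0$.* Then $I=0$. Choose $1-\xi=1/q_0$, so that $y=0$ and $z_k\le2\theta$. We obtain
$$\frac RX\le\log q_0+\frac{\rho(1+2\theta)}{q_0}\le-\theta+\rho(1+7\theta)=s+7\rho\theta .$$

In Cases 2 and 3, the minimum in (7) equals $\theta/(N+1)$. Hence (7) holds in all three cases. ∎

It remains to control the three statistics in (6). Let $\bar\Gamma_\epsilon$ be the integral defining $\bar\Gamma$, restricted to $\{p_0>\epsilon\}$. We only use values of $\epsilon$ with $\nu(p_0=\epsilon)=0$.

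**Lemma 5.4.** *There are $\epsilon,\kappa>0$ such that $h^\top\bar\Gamma_\epsilon h\ge2\kappa\theta^2$ for all $q\in\mathbb S^K$.*

*Furthermore, let $n\to\infty$ and let $q^0=q^{0,n}$ satisfy $D_k(q^{0,n})\le0$ for all $k$. Then $q^{0,n}\to e_0$, and for every admissible $\epsilon$,*
$$\frac{\mathbb EG_\epsilon}M\to\bar\Gamma_\epsilon,\qquad\frac{\mathbb EU}M\to0,\qquad\limsup_n\frac{\mathbb EV_k}M\le\limsup_nD_k(q^{0,n})+2A_k(\infty).$$

*Proof.* Let $h\ge0$ have coordinate sum 1. As $\epsilon\downarrow0$, the quantity $h^\top\bar\Gamma_\epsilon h$ increases. If it were always zero, then $\langle h,u\rangle=p_0$ a.e. on $\{p_0>0\}$. Both functions have integral 1, so they would agree a.e., contrary to Assumption 3.1. Compactness and homogeneity in $h$ give the first claim.

Let $q^{0,n}\to q^*$ along a subsequence, and put $c=\langle q^*,p\rangle$. Given $p$, the count $X$ converges in law to $\mathrm{Bin}(2,c)$. On $\{X>0\}$, the ratio $r_k$ converges in probability to $p_k/p_0\in[0,\infty]$. Since $\mathbb E\sum Xr_k/M=D_k+2\le2$, Fatou's lemma gives
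$$\int\frac{c\,p_k}{p_0}\,d\nu\le1\qquad(k\ge1).$$
The same inequality is trivial for $k=0$. Averaging with the weights $q_k^*$ yields $\int c^2/p_0\,d\nu\le1$, and hence $\int(c-p_0)^2/p_0\,d\nu=0$. By Assumption 3.1, $q^*=e_0$.

The limit of $\mathbb EG_\epsilon/M$ now follows by bounded convergence. By (5),
$$\frac{\mathbb EU}M\le2(1-q_0^{0,n})+\frac4{n+1}\to0.$$
Finally, $N\to\infty$ in probability given any $p$ with $p_0>0$. By Fatou's lemma,
$$\liminf_n\frac1M\,\mathbb E\sum Xr_k\Big(1-\frac1{N+1}\Big)\ge2\int_{\{p_0>0\}}p_k\,d\nu=2-2A_k(\infty).$$
Subtracting this from $\mathbb E\sum Xr_k/M=D_k+2$ gives the last claim. ∎

### 5.3 The Blind Zone

*Proof of Theorem 1.* Part (a) is contained in Lemma 5.1. Part (b) follows from (4), Lemma 5.1 and the strong law of large numbers.

Suppose that (c) fails. Then there are $n\to\infty$ and $q^{0,n}$ that satisfy (2) but not the conclusion. Take $\epsilon$ and $\kappa$ from Lemma 5.4, and let $\mathcal J=\{k:A_k(\infty)=0\}$. Choose $\delta\le1/9$ with $14\delta\le\gamma A_k(\infty)$ for all $k\notin\mathcal J$.

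By Lemma 5.4, $\mathbb EV_k/M\to0$ for $k\in\mathcal J$. Fix a large $n$ in the sequence. By Lemma 5.4 and the strong law, almost surely the following hold for all large $M$ and all $q$:
$$S_k<-\gamma A_k(\infty)M\ \ (k\ge1),\qquad h^\top G_\epsilon h\ge\kappa\theta^2M,\qquad C_0U+7\sum_{k\in\mathcal J}V_k\le\frac{\epsilon\kappa}8M.$$
We apply (6) with $\eta=\epsilon/2$. In the minimum we use the first entry for $k\in\mathcal J$. For $k\notin\mathcal J$ we use the second, which is at most $2\delta M$. This gives
$$\Delta(q)\le\sum_{k\in\mathcal J}q_kS_k+\sum_{k\notin\mathcal J}q_k(S_k+14\delta M)-\frac{\epsilon\kappa}8\theta^2M<0$$
for all $q\ne e_0$. Hence $\hat Q=e_0$, which is a contradiction. ∎

*Proof of Theorem 2.* Here $c-p_0=\langle\vartheta,u-p_0\mathbf1\rangle/n$. By the proof of Lemma 5.1,
$$\tfrac12D_k(q^0)=-A_k(n+2)+\int p_k(c-p_0)\big(f_1-(c+p_0)f_2\big)\,d\nu.$$
We have $f_2\le f_1\le n+2$ and $p_0f_1\le2$. Thus $(c+p_0)f_2$ is bounded uniformly in $n$ and $p$, and
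$$\tfrac12D_k(q^0)=-A_k(n+2)+\frac{n+2}{n(n+1)}\sum_l\vartheta_l\sum_{i=0}^nB_{kl}(i)+O(1/n).$$
Karamata's theorem (Bingham et al., 1987, Proposition 1.5.8) states that $\sum_{i\le n}A_k(i)\sim nA_k(n)/(1-a)$ for a regularly varying $A_k$ of index $-a>-1$. Since also $nA_k(n)\to\infty$, we obtain
$$\frac{D_k(q^0)}{2A_k(n)}\to\frac{\sum_lb_{kl}\vartheta_l}{1-a}-1.$$
As $A_k(n)>0$ and $A_k(n)\ge A_k(\infty)$, the two claims follow from parts (c) and (b) of Theorem 1. ∎

### 5.4 Limit Results

From now on, $q^0=e_0$ and $M,n\to\infty$.

**Lemma 5.5.** *We have $U=o_p(M)$, $V_k=o_p(M)$ and $G_\epsilon/M\to\bar\Gamma_\epsilon$ in probability. There is $\kappa'>0$ such that, with probability tending to one,*
$$\Delta(q)\le\langle h,S\rangle-\kappa'\theta^2M\qquad\text{for all }q\in\mathbb S^K. \tag{8}$$
*In particular, $\mathbb P(\hat Q=e_0)-\mathbb P(S\le0)\to0$.*

*Proof.* Since $D_k(e_0)\le-2A_k(\infty)$, Lemma 5.4 gives $\mathbb EV_k/M\to0$ for every $k$. The first claims follow from Markov's inequality for $U$ and $V_k$, and from Chebyshev's inequality for $G_\epsilon$, whose summands are bounded. Then (6) with $\eta=\epsilon/2$ and $\delta=1/9$ gives (8). If (8) holds and $S\le0$, then $\hat Q=e_0$. The converse implication is (4). ∎

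*Proof of Theorem 3.* Let $r^*=u/p_0$ be the vector of true frequency ratios, which is finite whenever $X>0$. On this event, $r_k\le\hat p_k(n+2)/(N+1)$. We use $\mathbb E(\hat p_k^2\mid p)\le p_k^2+p_k/n$, and we apply (5) with $i=2$ to the first term and with $i=1$ to the second. This gives
$$\mathbb E(Xr_k^2\mid p)\le C\,(p_k^2/p_0+p_k),$$
and the right-hand side is $\nu$-integrable. Given $p$ with $p_0>0$, we have $r\to r^*$ in probability on $\{X>0\}$, and all moments of $r$ are bounded by (5). Dominated convergence yields
$$\frac1M\,\mathbb E\sum X|r-r^*|^2\to0. \tag{9}$$

The known-frequency score $\sum X(r^*-\mathbf1)$ is a sum of $M$ centred i.i.d. vectors with covariance $\bar\Gamma$. From (9), the classical CLT and the law of large numbers, we obtain
$$\frac{S-\mathbb ES}{\sqrt M}\Rightarrow Z,\qquad\frac1M\sum X(r-\mathbf1)(r-\mathbf1)^\top\to_p\bar\Gamma,\qquad\max_{j,m}|r|=o_p(\sqrt M). \tag{10}$$
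Moreover, $\mathbb ES_k/\sqrt M\to-2\beta_k$. Lemma 5.5 now gives the limit of $\mathbb P(\hat Q=e_0)$.

Let $\beta$ be finite. Since $\Delta(\hat Q)\ge0$, the bound (8) shows that $1-\hat Q_0=O_p(M^{-1/2})$. Put $h=\lambda/\sqrt M$, with $\lambda\ge0$ in a bounded set. By (3) and (10), uniformly in $\lambda$,
$$\Delta(q)\ge\frac{\langle\lambda,S\rangle}{\sqrt M}-\frac12\lambda^\top\bar\Gamma\lambda+o_p(1).$$
Lemma 5.3 with $\eta=1$ and Lemma 5.5 give the reverse inequality with $\bar\Gamma_\epsilon$ in place of $\bar\Gamma$. Since $\bar\Gamma_\epsilon\to\bar\Gamma$ as $\epsilon\downarrow0$, the display is an equality.

Thus the profile likelihood converges weakly, uniformly on compact sets, to a continuous function with a unique maximizer, and the rescaled MLE is tight. By the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2), the rescaled MLE converges in law to that maximizer.

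Finally, suppose that $\sqrt M A_k(n+2)\not\to0$ for some $k$. Along a subsequence, we then have $\beta\ne0$, so $\mathbb P(\hat Q=e_0)\to\mathbb P(Z\le2\beta)>\mathbb P(Z\le0)$. The limit for $\beta=0$ puts mass $\mathbb P(Z\le0)$ at the origin. By the Portmanteau theorem, it cannot be the limit law. ∎

*Proof of Theorem 4.* By Lemma 5.5, it suffices to find the limit of $\mathbb P(S\le0)$. We decrease $x_0$ so that the masses of the $\sigma_x$ are bounded. Dominated convergence gives
$$A_k(n+2)\sim\Gamma(a)\,n^{-a}\int u_k\,d\sigma. \tag{11}$$

*The case $\tau=\infty$.* By (5),
$$\frac{\operatorname{Var}S_k}M\le C+C\int\min\{1/p_0,\ n^2p_0\}\,d\nu=O(n^{1-a}).$$
By (11) and Chebyshev's inequality, $\mathbb P(S_k>0)=O(n^{1+a}/M)\to0$.

*The case $\tau<\infty$.* Let $L=M^{1/(1+a)}$ if $\tau=0$, and $L=n$ otherwise. In both cases $M/L^2\to0$. By (11), $\mathbb ES/L$ tends to $0$ if $\tau=0$, and to $-2\tau\Gamma(a)\int u\,d\sigma$ otherwise.

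Fix $v\in\mathbb R^d$. The contribution of one marker to $\langle v,S\rangle/L$ is $y_1+y_2+z$, where
$$y_j=\frac{X_j\langle v,r_j\rangle}L,\qquad z=-\frac{2\langle v,\mathbf1\rangle}L.$$
We have $\mathbb E|y_j|=O(1/L)$. One of the two alleles has $\pi_j\ge1/2$, so $\min_j|y_j|\le C/L$. Since $|\psi(y+z)-\psi(y)-\psi(z)|\le|yz|$, it follows that
$$\mathbb E\psi(y_1+y_2+z)=\mathbb E\psi(y_1)+\mathbb E\psi(y_2)+O(L^{-2}).$$

Put $w=(n+2)\langle v,\hat p\rangle/(L(N+1))$. Then $y_j=w$ if $X=1$, and $|y_j|\le2|w|$ if $X=2$. By (5),
$$\mathbb E(|w|^i\mid p)\le C(Lp_0)^{-i},\qquad i=1,2.$$
Also $|\psi(y)|\le2\min\{|y|,y^2\}$. We may therefore drop the event $X=2$, replace $\mathbb P(X=1\mid p)$ by $2p_0$, and drop the set $\{p_0>x_0\}$, all at a cost of $O(L^{-2})$. Substituting $p_0=x/L$ gives
$$M\,\mathbb E\psi(y_1+y_2+z)=\frac{2M}{L^{1+a}}\int_0^{Lx_0}x^a\int\mathbb E\big(\psi(w)\mid p_0=x/L,\,u\big)\,\sigma_{x/L}(du)\,dx+o(1).$$

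The inner integral is bounded by $C\min\{x^{-1},x^{-2}\}$, which is integrable against $x^a\,dx$. Fix $x$. Then $\hat p-u\to0$ in probability, uniformly in $u$. If $\tau=0$, then $n/L\to\infty$ and $L(N+1)/(n+2)\to x$ in probability. If $\tau>0$, then $N$ converges in law to a Poisson variable with mean $x$.

Since $w$ is bounded in $L^2$ for fixed $x$, the conditional expectations converge, uniformly in $u$. By dominated convergence and
$$\int_0^\infty x^a\,\frac{e^{-x}x^l}{l!}\,dx=\frac{\Gamma(l+1+a)}{l!},$$
the right-hand side tends to the $\psi$-part of the characteristic exponent of $Y_\tau$. Together with the limit of $\mathbb ES/L$, this proves $S/L\Rightarrow Y_\tau$.

Each coordinate of $Y_\tau$ has an infinite Lévy measure and hence no atoms (Sato, 1999, Theorem 27.4). Therefore $\mathbb P(S\le0)\to\mathbb P(Y_\tau\le0)$. For $K=2$, the variable $Y_0$ is centred and stable with index $\alpha=1+a$, and it has no negative jumps. Such a law gives mass $1/\alpha$ to the negative half-line (Zolotarev, 1986). ∎

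## 6 Discussion

We have determined when the semi-supervised MLE reports an individual as unadmixed. For this question, the quantity that matters is the probability $A_k(n+2)$ that an allele from another population is missing from the individual's own panel and genotype. Its ratio to the sampling noise decides whether the known-frequency boundary theory applies.

This affects how an estimate on the boundary should be read. Heinzel (2025) observes that the variance of the MLE is small there. With estimated frequencies, the MLE can even be eventually constant, while its error under the conditions of Theorem 2 is of order $1/n$. The blind zone shrinks as the panels grow, and additional markers from the same spectrum leave it unchanged.

Our results concern one individual of unknown ancestry, independent markers and panels of equal size. The bound $n_0$ in Theorem 1 is not explicit. We also treat only vertices: on other faces of the simplex, the individual is not exchangeable with any panel, and the sign of the expected score is open. The same holds for the unsupervised setting, in which the panels themselves are inferred.
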